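# Minimizing quadratic functions subject to box constraints at nearly the cost of the faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of matrix-vector products needed to minimize a convex quadratic function over a box in terms of the eigenvalues of the principal submatrices of its Hessian. Suppose that all these eigenvalues are zero or lie in $m$ known intervals, with endpoint ratios $\kappa_1,\dots,\kappa_m$. Then, for fixed $m$ and up to polylogarithmic factors, $\sqrt{\kappa_1\cdots\kappa_m}$ products and projections suffice. This is the order of the conjugate gradient bound for a face given in advance. It does not depend on the dimension, the linear term, the bounds or degeneracy.

For an arbitrary positive definite Hessian, of which only the norm is known to within a factor of two, the cost is polynomial in a conjugate gradient bound that holds on all faces at once. We give applications to penalty subproblems, obstacle problems and network flows. Exact arithmetic is assumed.

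## 1. Introduction

We are concerned with the problem

$$(BQP)\qquad \text{minimize}\quad Q(x)=\tfrac12x^THx+c^Tx\qquad\text{subject to}\quad l\le x\le u, \tag{1}$$

where $H$ is a symmetric positive semidefinite matrix of order $n$, available only through products with vectors.

Dembo and Tulowitzki [7] compared their methods for (1) with conjugate gradients applied after the optimal active set had been revealed. They found that not knowing this set typically cost a factor of two to four. With the active set known, one solves a linear system with a principal submatrix of $H$. Conjugate gradients then ignore zero eigenvalues and pay only a logarithmic factor for a gap in the spectrum [3, 9, 12].

Both effects matter in practice. Hessians of least squares problems are often singular. The penalty subproblems that are among the motivations of [7] have a spectral gap that widens with the penalty parameter.

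The standard guarantees for (1) capture neither effect. Conjugate gradient methods with active sets [7, 10, 14, 17, 19] come with finite termination results or with rates that depend on the condition number of $H$. Accelerated gradient methods [16, 20] depend on its square root. For singular $H$, error bounds yield linear convergence [13, 15], but with a rate that depends on $c$, $l$ and $u$ and can be arbitrarily slow for a fixed matrix.

In this paper we show that both effects survive the constraints, provided they are present on every face. Call the set of all eigenvalues of all principal submatrices the *face spectrum* of $H$. We prove three results.

1. If $H$ is positive definite and its face spectrum lies in $m$ known intervals with ratios $\kappa_j$, then $\sqrt{\kappa_1\cdots\kappa_m}$ iterations suffice, up to polylogarithmic factors for fixed $m$ (Theorem 4.1).
2. Zero may be added to the face spectrum at the price of two more logarithms of the accuracy, provided a minimizer exists (Theorem 4.2).
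3. For positive definite $H$, let $k(H)$ be the least degree of a residual polynomial that halves the error on every face, even if the eigenvalues are increased by up to a factor of two. A single algorithm, given $\|H\|$ to within a factor of two, reduces the projected gradient by a factor $\varepsilon$ in $O(k(H)^C\log(2/\varepsilon))$ iterations, where $C$ is an absolute constant (Theorem 5.1).

These results involve all faces. Remark 6.1 shows that the optimal face alone does not determine the cost.

Section 2 fixes notation. Section 3 gives a framework for passing through an interval that may contain eigenvalues. Section 4 gives a second framework, which crosses a gap at polylogarithmic cost, and derives the first two results. Section 5 makes the comparison with conjugate gradients, and Section 6 contains applications.

## 2. Notation and Definitions

Norms are Euclidean and $\log$ is to base 2. The letter $C$ denotes absolute constants, not always the same.

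Our arguments apply to any objective
$$\Phi(x)=Q(x)+\psi(x),\qquad \psi(x)=\sum_i\psi_i(x_i),$$
where each $\psi_i$ is closed, proper and convex. Problem (1) is the case in which $\psi$ is the indicator function of the box.

Let $g(x)=Hx+c$. The **projected gradient** $g^P(x)$ is the shortest vector in $g(x)+\partial\psi(x)$. A **projection** is the solution of $\alpha x+s=w$, $s\in\partial\psi(x)$, for given $\alpha>0$ and $w$. For a box, $x$ is the feasible point nearest to $w/\alpha$. An **iteration** consists of one product with $H$ and one projection.

The **face spectrum** $\Sigma$ is the set of eigenvalues of all the matrices $H_{FF}$, $F\subseteq\{1,\dots,n\}$. For $\lambda>0$ put
$$\chi(\lambda)=\max_{\theta\in\Sigma}\frac{\sqrt\theta}{\theta+\lambda}. \tag{2}$$
This function is nonincreasing, and $\chi(\lambda)\le1/(2\sqrt\lambda)$.

Let $A=H^{1/2}$. The **system** $(\alpha,\beta,p,q)$, where $\alpha,\beta>0$, is
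$$\alpha x+Ay+s=p,\qquad \beta y-Ax=q,\qquad s\in\partial\psi(x). \tag{3}$$
Its **level** is $\alpha\beta$. Eliminating $y$ gives the optimality condition of a strongly convex problem with Hessian $(H+\alpha\beta I)/\beta$, so (3) has a unique solution.

A **state** is a triple $z=(x,y,s)$ with $s\in\partial\psi(x)$. Its **residuals** in (3) are
$$e(z)=\alpha x+Ay+s-p,\qquad d(z)=\beta y-Ax-q,$$
and we measure them by
$$\rho=\big(\|e\|^2/\alpha+\|d\|^2/\beta\big)^{1/2}. \tag{4}$$

The matrix $A$ is never formed. The vectors $y$, $q$ and $d$ will always lie in its range, and each is stored through a preimage. If $y=Av$ then $Ay=Hv$, which is kept with the state.

A **reducer of level $\lambda$** takes any system of level $\lambda$ and any state, and returns a state for which $\rho$ is at most half as large. We write $W(\lambda)$ for its cost in iterations. An inequality $W(\lambda)\le M\,W(\Lambda)$ means that we construct a reducer of level $\lambda$ from at most $M$ calls to a reducer of level $\Lambda$.

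## 3. Proximal methods

Systems of high level are easy, and (1) is a system of low level. The first framework lowers the level without any assumption on $\Sigma$.

### 3.1. Algorithmic Framework #1

**START** with a system $(\alpha,\beta,p,q)$ of level $\lambda$, a state $(x,y,s)$ and a reducer of level $\Lambda\ge\lambda$.

**SET** $T=\sqrt{\Lambda/\lambda}$.

**REPEAT** $\lceil2T\rceil$ times:

1. (Regularize) Form the system $\big(T\alpha,\ T\beta,\ p+(T-1)\alpha x,\ q+(T-1)\beta y\big)$.
2. (Update) Apply the reducer $\lceil\log4T\rceil$ times to this system, starting from the current state.

### 3.2. Convergence of proximal methods

The face spectrum enters the paper only through the second part of the next lemma.

**Lemma 3.1:** *Let $\Delta$ denote differences between two states of a system of level $\lambda=\alpha\beta$. Then*
$$\alpha\|\Delta x\|^2+\beta\|\Delta y\|^2\le\|\Delta e\|^2/\alpha+\|\Delta d\|^2/\beta \tag{5}$$
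*and*
$$\|\Delta x\|\le\frac{\|\Delta e\|}{\alpha}+\chi(\lambda)\|\Delta d\|,\qquad \|\Delta y\|\le\frac{\|\Delta d\|}{\beta}+\chi(\lambda)\|\Delta e\|. \tag{6}$$

**Proof:** Convexity of $\psi_i$ gives $\Delta s_i\,\Delta x_i\ge0$ for every $i$. Hence
$$\Delta e^T\Delta x+\Delta d^T\Delta y\ge\alpha\|\Delta x\|^2+\beta\|\Delta y\|^2,$$
and (5) follows from the Cauchy–Schwarz inequality.

Eliminating $\Delta y$ gives
$$(H+\lambda I)\Delta x+\beta\Delta s=\beta\Delta e-A\Delta d.$$
Let $G=\{i\mid\Delta x_i\ne0\}$, and let $D$ be the diagonal matrix with entries $\beta\Delta s_i/\Delta x_i\ge0$, $i\in G$. Let $R$ be $(H_{GG}+\lambda I+D)^{-1}$, bordered by zeros to order $n$. Then
$$\Delta x=\beta R\,\Delta e-RA\,\Delta d,\qquad \Delta y=AR\,\Delta e+(I-ARA)\,\Delta d/\beta. \tag{7}$$

We claim that $R$ is a convex combination of the bordered matrices $R_F=(H_{FF}+\lambda I)^{-1}$, $F\subseteq G$, where $R_\emptyset=0$. Let $K$ be positive definite, $w$ a coordinate vector and $t\ge0$. The Sherman–Morrison formula gives
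$$(K+tww^T)^{-1}=K^{-1}-\xi\,\frac{K^{-1}ww^TK^{-1}}{w^TK^{-1}w}\qquad\text{for some }\xi\in[0,1).$$
For $\xi=1$ the right side is the bordered inverse of $K$ with that coordinate deleted. The claim follows by removing the entries of $D$ one at a time.

For each $F$ we have $\|R_F\|\le1/\lambda$ and $0\preceq AR_FA\preceq I$. The nonzero eigenvalues of $R_FHR_F$ have the form $\theta/(\theta+\lambda)^2$ with $\theta\in\Sigma$, so $\|AR_F\|\le\chi(\lambda)$. These three bounds pass to $R$ by convexity, and (7) gives (6). q.e.d.

**Lemma 3.2:** *If $\lambda\ge4\|H\|$ then $W(\lambda)\le1$.*

**Proof:** Define the new state by $\alpha x'+s'=p-Ay$ and $\beta y'=q+Ax$. Then $\alpha\Delta x+\Delta s=-e$, so $\|\Delta x\|\le\|e\|/\alpha$. Also $\|\Delta y\|=\|d\|/\beta$. The new residuals are $A\Delta y$ and $-A\Delta x$. Therefore $\rho^2$ is multiplied by at most $\|H\|/\lambda$. q.e.d.

**Proposition 3.1:** *Framework #1 is a reducer of level $\lambda$. Thus*
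$$W(\lambda)\le C\,T\log(2T)\,W(\Lambda),\qquad T=\sqrt{\Lambda/\lambda}.$$

**Proof:** Measure all residuals in the norm (4) of the original system. This is a fixed multiple of the norm of the regularized system. The current state has the same residuals in both systems, of size $\rho$.

After Step 2 the regularized residual is at most $\eta\rho$, where $\eta=1/(4T)$. Inequality (5) for the regularized system gives
$$\big(\alpha\|\Delta x\|^2+\beta\|\Delta y\|^2\big)^{1/2}\le(1+\eta)\rho/T.$$
The original residual of the new state is its regularized residual minus $(T-1)(\alpha\Delta x,\beta\Delta y)$. Its size is therefore at most
$$\eta\rho+(1-1/T)(1+\eta)\rho\le\big(1-\tfrac1{2T}\big)\rho .$$
After $\lceil2T\rceil$ repetitions $\rho$ has been halved. q.e.d.

## 4. Doubling methods

In Sections 4.1 and 4.2 we assume that $\Sigma$ has no point in the open interval $(a,b)$, where $0\le a<b$. Put $\tau=1/\sqrt b$. By (2), $\chi(\lambda)\le\max\{\sqrt a/\lambda,\ \tau\}$, and hence
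$$\chi(\lambda)\le\tau\qquad\text{for }\lambda\ge\sqrt{ab}. \tag{8}$$
At levels well inside the gap, (6) says that $x$ is insensitive to $d$ and $y$ is insensitive to $e$, however the active set changes. We exploit this by reducing one residual at a time.

A primal and a dual **selective reducer of level $\lambda$** act on any system of that level and any state. They return states that satisfy, respectively,
$$\|e^+\|\le\tfrac12\|e\|,\qquad \|d^+-d\|\le\beta\tau\|e\|\qquad\text{(primal)},$$
$$\|d^+\|\le\tfrac12\|d\|,\qquad \|e^+-e\|\le\alpha\tau\|d\|\qquad\text{(dual)}.$$
We write $S(\lambda)$ for the larger of their costs. After $i$ applications of the primal one,
$$\|e^+\|\le2^{-i}\|e\|,\qquad\|d^+-d\|\le2\beta\tau\|e\|, \tag{9}$$
and similarly for the dual one.

### 4.1. Algorithmic Framework #2

**START** with a system $(\alpha,\beta,p,q)$ of level $\lambda$, a state $z_0$, an integer $J\ge1$ and selective reducers of level $\Lambda=2^J\lambda$.

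**FOR** $k=1,\dots,J$ **DO**

1. (Halve one weight and double the other) $\alpha_k=2^{J-k}\alpha$ and $\beta_k=2^k\beta$.
2. (Set the right sides) $p_k=p+(\alpha_k-\alpha)x_0$ and $q_k=\beta_ky_{k-1}-Ax_{k-1}$.
3. (Update) Obtain $z_k$ from $z_{k-1}$ by six applications of the primal selective reducer to $(\alpha_k,\beta_k,p_k,q_k)$.

We call this a **primal sweep**. Every system in it has level $\Lambda$, yet the proximal term in $x$ has disappeared by the last stage.

The **dual sweep** exchanges the roles of $(x,e,\alpha)$ and $(y,d,\beta)$. It uses the dual selective reducer, with
$$\alpha_k=2^k\alpha,\quad\beta_k=2^{J-k}\beta,\quad p_k=\alpha_kx_{k-1}+Ay_{k-1}+s_{k-1},\quad q_k=q+(\beta_k-\beta)y_0 .$$
Inequalities (6) are symmetric under this exchange, so each statement below has a mirror image with the same proof.

### 4.2. Convergence of doubling methods

**Lemma 4.1:** *Assume that $\Lambda\ge\sqrt{ab}$ and $30J\Lambda\tau\chi(\lambda)\le1$. Let $z^\circ$ be the state whose residuals in the original system are $(0,d(z_0))$. Let $r$ be any number such that*
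$$\|x_0-x^\circ\|\le r,\qquad\|e(z_0)\|\le2^J\alpha r .$$
*Then the primal sweep ends with*
$$\|e(z_J)\|\le\alpha r/8,\qquad\|d(z_J)-d(z_0)\|\le30J\Lambda\tau r .$$

**Proof:** The symbols $e(\cdot)$ and $d(\cdot)$ refer to the original system. Put $d_k=d(z_k)$. The first residual of $z_k$ in the $k$-th system is
$$\hat e_k=e(z_k)+(\alpha_k-\alpha)(x_k-x_0).$$
We prove by induction that, for $k=1,\dots,J$,
$$\|\hat e_k\|\le\alpha_kr/8,\qquad\|d_k-d_0\|\le30k\Lambda\tau r,\qquad\|x_k-x_0\|\le4r. \tag{10}$$

Consider $z_{k-1}$ in the $k$-th system. Its second residual is zero. Its first residual is $e(z_0)$ if $k=1$, and $\hat e_{k-1}-\alpha_k(x_{k-1}-x_0)$ otherwise. In both cases the norm is at most $5\alpha_kr$.

By (9), $\|\hat e_k\|\le5\alpha_kr/64$, which gives the first inequality in (10). Also by (9), the second residual $\delta_k$ of $z_k$ in the $k$-th system satisfies $\|\delta_k\|\le10\Lambda\tau r$.

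Applying (6) and (8) to the $k$-th system, we obtain
$$\beta_k\|y_k-y_{k-1}\|\le\|\delta_k\|+\beta_k\tau\cdot10\alpha_kr\le20\Lambda\tau r .$$
Since $d_k-d_{k-1}=\delta_k-(\beta_k-\beta)(y_k-y_{k-1})$, the second inequality in (10) follows.

Finally compare $z_k$ with $z^\circ$ in the system $(\alpha_k,\beta,p_k,q)$, whose level is at least $\lambda$. Their residuals there are $(\hat e_k,d_k)$ and $\big((\alpha_k-\alpha)(x^\circ-x_0),\,d_0\big)$. By (6),
$$\|x_k-x^\circ\|\le r/8+r+30J\Lambda\tau\chi(\lambda)\,r\le3r .$$
This gives the third inequality in (10). The lemma follows because $\hat e_J=e(z_J)$. q.e.d.

The sweep does not need to know $r$. We use it twice, once for each half of the gap on a logarithmic scale.

**Lemma 4.2:** *Assume that $\lambda\ge\sqrt{ab}$ and $\Lambda=2^J\lambda\le b/(720J)$, where $J\ge1$. Then*
$$S(\Lambda)\le\big\lceil\tfrac12\log(b/\Lambda)\big\rceil\,W(\Lambda),\qquad S(\lambda)\le(6J+2)\,S(\Lambda).$$

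**Proof:** To obtain a primal selective reducer of level $\Lambda$, add $d$ to $q$, so that the residuals become $(e,0)$. Then reduce $\rho$ by the factor $\tau\sqrt\Lambda\le\frac12$. The new residuals have norms at most $\|e\|/2$ and $\beta\tau\|e\|$, as required. The dual case is the mirror image.

Next we construct a dual selective reducer of level $\lambda$. Again the other case is the mirror image. After adding $e$ to $p$ we may assume that the given state $z$ has residuals $(0,d)$. Apply the dual selective reducer of level $\Lambda$ twice to
$$\big(2^J\alpha,\ \beta,\ p+(2^J-1)\alpha x,\ q\big).$$
This gives a state $z_0$ whose residuals $(e',d_0)$ in that system satisfy
$$\|e'\|\le2\cdot2^J\alpha\tau\|d\|,\qquad\|d_0\|\le\|d\|/4 .$$
By (6) and (8), $\|x_0-x\|\le4\tau\|d\|$. Hence, in the original system,
$$\|e(z_0)\|\le\|e'\|+2^J\alpha\|x_0-x\|\le6\cdot2^J\alpha\tau\|d\| .$$
The state $z^\circ$ with residuals $(0,d_0)$ satisfies $\|x^\circ-x\|\le2\tau\|d\|$, by (6) and (8) at level $\lambda$.

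Since $30J\Lambda\tau\chi(\lambda)\le30J\Lambda/b\le1$, Lemma 4.1 applies with $r=6\tau\|d\|$. A primal sweep from $z_0$ ends with
$$\|e^+\|\le\tfrac34\alpha\tau\|d\|,\qquad\|d^+\|\le\big(\tfrac14+180J\Lambda/b\big)\|d\|\le\tfrac12\|d\| .$$
q.e.d.

**Lemma 4.3:** *Assume that $\Lambda=2^J\lambda\ge\sqrt{ab}$ and $240J\Lambda\le\sqrt{b\lambda}$, where $J\ge1$. Then $W(\lambda)\le12J\,S(\Lambda)$.*

**Proof:** By assumption $30J\Lambda\tau/\sqrt\lambda\le1/8$. Since $\chi(\lambda)\le1/(2\sqrt\lambda)$, Lemma 4.1 applies, and by (6) we may take $r=\|e\|/\alpha$.

Write $\rho_1=\|e\|/\sqrt\alpha$ and $\rho_2=\|d\|/\sqrt\beta$. A primal sweep gives
$$\rho_1'\le\rho_1/8,\qquad\rho_2'\le\rho_2+\rho_1/8 .$$
A dual sweep then gives
$$\rho_2''\le\rho_2'/8,\qquad\rho_1''\le\rho_1'+\rho_2'/8 .$$
Therefore $\rho''\le\rho_1''+\rho_2''\le(\rho_1+\rho_2)/4\le\rho/2$. q.e.d.

**Proposition 4.1:** *Assume that $\Sigma$ has no point in $(a,b)$.*

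*(i) If $a>0$ then $W(a)\le C\ell^4\,W(b)$, where $\ell=\log(2b/a)$.*

*(ii) If $a=0$ and $0<\lambda<b$ then $W(\lambda)\le C\ell^2\,W(b)$, where $\ell=\log(2b/\lambda)$.*

**Proof:** For $\ell\le100$ both statements follow from Proposition 3.1. Let $\ell>100$.

In case (i) put $\lambda=(480\ell)^2a$, which is less than $\sqrt{ab}$. Choose $J_1$ so that $\Lambda_1=2^{J_1}\lambda$ lies in $[\sqrt{ab},2\sqrt{ab})$. Then $1\le J_1\le\ell$. In case (ii) put $J_1=1$ and $\Lambda_1=2\lambda$. In both cases
$$\Lambda_1\ge\sqrt{ab},\qquad240J_1\Lambda_1\le\sqrt{b\lambda},\qquad\Lambda_1<b/(1440\ell).$$
Now choose $J_2$ so that $\Lambda_2=2^{J_2}\Lambda_1$ lies in $\big(b/(1440\ell),\,b/(720\ell)\big]$. Then $1\le J_2\le\ell$.

Proposition 3.1 and Lemmas 4.2 and 4.3 give in turn
$$W(\Lambda_2)\le C\sqrt\ell\,\log\ell\;W(b),\qquad S(\Lambda_1)\le C\ell\log\ell\;W(\Lambda_2),\qquad W(\lambda)\le12J_1\,S(\Lambda_1).$$
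This proves (ii). In case (i), Proposition 3.1 also gives $W(a)\le C\ell\log\ell\;W(\lambda)$. The total factor is $C\ell^{7/2}\log^3\ell$, which is $O(\ell^4)$. q.e.d.

### 4.3. Iteration bounds

Assume now that we are given numbers $b_1\ge a_1>b_2\ge a_2>\dots>b_m\ge a_m>0$ such that
$$\Sigma\subseteq\{0\}\cup\bigcup_{j=1}^m[a_j,b_j]. \tag{11}$$
Put $\kappa_j=b_j/a_j$, $\ell_j=\log(2a_j/b_{j+1})$, $\kappa=b_1/a_m$ and
$$N=\prod_{j=1}^m\sqrt{\kappa_j}\,\log(2\kappa_j)\ \prod_{j=1}^{m-1}\ell_j^{\,4}. \tag{12}$$

**Lemma 4.4:** *Let $H'=H$, or let $H$ be positive definite and $H'=H-\frac12a_mI$. Then the systems formed with $H'$ have a reducer of level $a_m/2$ whose cost is at most $C^mN$.*

**Proof:** The matrix $H'$ is positive semidefinite and has norm at most $b_1$. Its face spectrum avoids each interval $(b_{j+1},a_j/2)$. Lemma 3.2 and Proposition 3.1 give $W(b_1)\le C$.

Proposition 3.1 leads from level $b_j$ to level $\max\{a_j/2,\,b_{j+1}\}$, where $b_{m+1}=0$, and multiplies the cost by at most $C\sqrt{\kappa_j}\log(2\kappa_j)$. If $j<m$ and $a_j/2>b_{j+1}$, Proposition 4.1(i) then leads to level $b_{j+1}$ and multiplies the cost by at most $C\ell_j^4$. q.e.d.

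**Theorem 4.1:** *Let $H$ be positive definite and satisfy (11) with known intervals. Let $0<\varepsilon<1$, and let $x_0$ be a point with $\partial\psi(x_0)\ne\emptyset$ (for BQP, any feasible point). Then a point $x$ with $\|g^P(x)\|\le\varepsilon\|g^P(x_0)\|$ can be found in at most*
$$C^mN\log(2\kappa/\varepsilon)$$
*iterations.*

**Proof:** Let $\lambda=a_m/2$, $H'=H-\lambda I$ and $A=(H')^{1/2}$. Consider the system $(\lambda,1,-c,0)$. Every state satisfies $g(x)+s=e-Ad$, and hence
$$\|g^P(x)\|\le\|g(x)+s\|\le(\lambda+\|H'\|)^{1/2}\rho\le\sqrt{b_1}\,\rho .$$
Start from $(x_0,Ax_0,s_0)$, where $g(x_0)+s_0=g^P(x_0)$. This state has $\rho=\|g^P(x_0)\|/\sqrt\lambda$. It suffices to apply the reducer of Lemma 4.4 $\lceil\log(\sqrt{2\kappa}/\varepsilon)\rceil$ times. q.e.d.

**Theorem 4.2:** *Let $H$ be positive semidefinite and satisfy (11) with known intervals. Assume that $\Phi$ has a minimizer $x^*$, and let $0<\varepsilon<1$. From any $x_0$, a point $x$ with*
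$$\Phi(x)-\Phi(x^*)\le\varepsilon\,a_m\|x_0-x^*\|^2$$
*can be found in at most*
$$C^mN\log^2(2/\varepsilon)\,\log(2\kappa/\varepsilon)$$
*iterations.*

**Proof:** Let $\lambda=\varepsilon a_m/2$ and $r=\|x_0-x^*\|$. Since $\Sigma$ avoids $(0,a_m/2)$, Lemma 4.4 and Proposition 4.1(ii) give $W(\lambda)\le C^mN\log^2(2/\varepsilon)$.

Consider the system $(\lambda,1,\lambda x_0-c,0)$. Obtain $x_1$ and $s_1$ from the projection
$$b_1x_1+s_1=b_1x_0-g(x_0).$$
This gradient projection step is nonexpansive and fixes $x^*$, so $\|x_1-x_0\|\le2r$. The state $(x_1,Ax_1,s_1)$ has $d=0$ and $e=(H+\lambda I-b_1I)(x_1-x_0)$. Thus $\rho\le2b_1r/\sqrt\lambda$. After $\lceil\log(4\kappa/\varepsilon)\rceil$ applications of the reducer we have $\rho\le\sqrt\lambda\,r$.

Let $\Phi_\lambda(x)=\Phi(x)+\frac\lambda2\|x-x_0\|^2$. At the final state, $e-Ad$ is a subgradient of $\Phi_\lambda$. For every vector $h$,
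$$\Phi_\lambda(x+h)\ge\Phi_\lambda(x)+e^Th-d^TAh+\tfrac12\|Ah\|^2+\tfrac\lambda2\|h\|^2\ge\Phi_\lambda(x)-\tfrac12\rho^2 .$$
Taking $h=x^*-x$ gives $\Phi(x)\le\Phi(x^*)+\lambda r^2$. q.e.d.

**Remark 4.1:** The recursion has depth $O(m)$, and every composite procedure makes at least two calls. The methods therefore store $O(m)$ vectors and use on average $O(n)$ further operations per iteration.

**Remark 4.2:** For $m=1$, Theorem 4.2 gives $O(\sqrt\kappa\log^4(2\kappa/\varepsilon))$ iterations. The best choice of $\kappa$ is $\|H\|$ divided by the smallest *nonzero* eigenvalue of any principal submatrix. This class contains every matrix with spectrum in $[a_1,b_1]$. In high dimension the factor $\sqrt\kappa$ is therefore necessary, even without constraints and for randomized methods [8].

### 4.4. Relationship to existing algorithms

Framework #1 is an inexact form of Rockafellar's proximal method of multipliers [18], and Proposition 3.1 is of a standard kind. The convex combination in Lemma 3.1 is a variant of a known property of weighted least squares problems [4], which also underlies the condition number used by Vavasis and Ye [21]. The new ingredient is the crossing of a gap in Proposition 4.1.

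For unconstrained problems, Kelner et al. [12] obtain the product $\prod_j\sqrt{\kappa_j}$ up to logarithmic factors, together with a corresponding lower bound. The nesting in Lemma 4.4 resembles theirs.

The closest constrained result that we know is due to Cole, Hertrich, Tao and Végh [6]. Their first order method for linear programming depends only logarithmically on the cost vector, the right side and the bounds, unlike methods analyzed through sharpness [2]. Its iteration count is a polynomial in the dimensions and in a circuit imbalance measure. Our bound is linear in a single spectral ratio and has no further dependence on the dimensions (Section 6.3). It also covers quadratic and separable convex terms, and small eigenvalues that are not exactly zero.

The use of proximity results within a scaling scheme is familiar from network and separable optimization. See in particular double scaling [1] and the work of Hochbaum and Shanthikumar [11].

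## 5. Comparison with the conjugate gradient bound

Let $H$ be positive definite and put
$$E=\bigcup_{\theta\in\Sigma}[\theta,2\theta].$$
Let $k(H)$ be the least degree of a polynomial $P$ with $P(0)=1$ and $|P|\le\frac12$ on $E$. On every face, conjugate gradients halve the error in the energy norm within $k(H)$ steps. On a particular face they may be faster.

In this section $[a_j,b_j]$, $j=1,\dots,m$, are the connected components of $E$. Thus $\kappa_j\ge2$.

**Lemma 5.1:** *We have*
$$\prod_{j=1}^m\cosh\big(\tfrac12\ln\kappa_j\big)\ \prod_{j=1}^{m-1}\Big(1+\tfrac16\ln\frac{a_j}{b_{j+1}}\Big)\le C\,k(H).$$

**Proof:** We use Carleman's method [5]. Compare also the lower bound in [12].

Fix a smooth convex function $f$ with $f(\xi)=0$ for $\xi\le0$ and $0<f(\xi)\le\xi$ for $\xi>0$. For a polynomial $P$ that attains $k(H)$, put $U=f(\ln|2P|)$. This function is smooth, nonnegative and subharmonic in the complex plane, and it vanishes on $E$. Let
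$$\phi(t)^2=\int_0^{2\pi}U\big(\exp(t+i\vartheta)\big)^2\,d\vartheta .$$
Then $\phi\ge\sqrt{2\pi}\,U(0)=\sqrt{2\pi}\,f(\ln2)$.

Subharmonicity and integration by parts give
$$\phi\phi''+\phi'^2\ge\int_0^{2\pi}(U_t^2+U_\vartheta^2)\,d\vartheta .$$
Since $\phi'^2\le\int U_t^2$, we have $\phi\phi''\ge\int U_\vartheta^2$. Thus $\phi$ is convex. It is bounded as $t\to-\infty$, so it is also nondecreasing.

If $\exp t\in E$, then $U$ vanishes at $\vartheta=0$ and $\vartheta=2\pi$, and Wirtinger's inequality gives $\phi''\ge\phi/4$. Hence $w=\phi'/\phi\ge0$ satisfies $w'\ge\frac14-w^2$ on $[\ln a_j,\ln b_j]$, and on this interval
$$w(t)\ge\tfrac12\tanh\tfrac12(t-\ln a_j).$$
So $\phi$ grows across the interval by a factor of at least $\cosh(\frac12\ln\kappa_j)$. At its right end $w\ge\frac16$, because $\kappa_j\ge2$. By convexity, $\phi$ grows across the gap $(b_{j+1},a_j)$ by a factor of at least $1+\frac16\ln(a_j/b_{j+1})$.

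Finally, $|2P|\le1$ on $[b_1/2,b_1]$. Bernstein's bound on the growth of a polynomial off an interval gives $|2P|\le15^{k(H)}$ on the circle of radius $b_1$. Therefore $\phi(\ln b_1)\le C\,k(H)$. q.e.d.

**Theorem 5.1:** *Let $H$ be positive definite, and let $x_0$ and $\varepsilon$ be as in Theorem 4.1. A point with $\|g^P(x)\|\le\varepsilon\|g^P(x_0)\|$ can be found*

*(i) in at most $k(H)\,(C\log2\kappa)^{4m}\log(2\kappa/\varepsilon)$ iterations, if the components of $E$ are known;*

*(ii) in at most $C\,k(H)^C\log(2/\varepsilon)$ iterations, if only a number $L$ with $\|H\|\le L\le2\|H\|$ is known.*

**Proof:** Write $\gamma_j=1+\frac16\ln(a_j/b_{j+1})$. We have $\sqrt{\kappa_j}\le2\cosh(\frac12\ln\kappa_j)$ and $\ell_j\le9\gamma_j$. Each remaining factor in (12) is at most $\log2\kappa$. Hence (i) follows from Lemma 5.1 and Theorem 4.1.

For (ii), note that $\ell_j\le\gamma_j^9$. Since $\kappa_j\ge2$, any fixed multiple of $\sqrt{\kappa_j}\log(2\kappa_j)$ is bounded by a fixed power of $\cosh(\frac12\ln\kappa_j)$. By Lemma 5.1, for every constant $C_1$ there is therefore a constant $C_2$ with
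$$C_1^mN\le C_2\,k(H)^{C_2}. \tag{13}$$

Call a list of disjoint intervals a *guess* if its largest endpoint is $2L$ and every endpoint is $2L$ divided by a power of two. A guess with $m'$ intervals is determined by its interval ratios $2^{t_j}$, $t_j\ge0$, and its gap ratios $2^{h_j}$, $h_j\ge1$. Give it the weight
$$X=C_0^{m'}\prod_j2^{t_j/2}(1+t_j)\prod_j(1+h_j)^4,$$
where $C_0\ge8$ is a valid constant in Theorem 4.1.

Summing over all guesses gives $\sum1/X\le\sum_{m'\ge1}(4/C_0)^{m'}\le1$. So at most $Y$ guesses have weight at most $Y$.

The method of Theorem 4.1 is a fixed finite sequence of operations, and it can be run with any guess, right or wrong. The logarithm of twice the overall ratio of a guess is $1+\sum t_j+\sum h_j\le X$. A run therefore takes at most $X^2\log(2/\varepsilon)$ iterations.

Run the guesses in order of weight, each from $x_0$, and stop as soon as the output satisfies $\|g(x)+s\|\le\varepsilon\|g^P(x_0)\|$. Round the endpoints of $E$ outward, taking $2L$ as the largest, and merge intervals that meet. This produces a correct guess of weight $Y\le C_1^mN$ for an absolute constant $C_1$. The total cost is $O(Y^3\log(2/\varepsilon))$, and (13) completes the proof. q.e.d.

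**Remark 5.1:** There is a converse for methods, like that of Theorem 4.1, which form linear combinations with coefficients fixed in advance and apply $H$ only to combinations of feasible points. Fix the variables outside $F$ at zero, leave the others free and start at zero. Such a method multiplies the error by $P(H_{FF})$, where $P(0)=1$ and $P$ is the same for all $F$. If it halves the error for every box, every $c$ and every Hessian $tH$ with $1\le t\le2$, it must use at least $k(H)-1$ products. For this class, $k(H)$ thus determines the cost up to a fixed power, matrix by matrix.

## 6. Applications

For a nonzero matrix $B$, let $\sigma$ be the smallest nonzero singular value of any matrix formed from columns of $B$, and put $\omega=\|B\|/\sigma$. We assume that $\|B\|$ and $\sigma$, or bounds used in their place, are known. The ratio $\omega$ can be enormous for unstructured matrices, but it is moderate for the graph matrices below.

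We need one elementary fact. *For a connected graph with at most $\nu$ nodes, every nonzero eigenvalue of a principal submatrix of the Laplacian is at least $1/\nu^2$.* Indeed, a unit eigenvector, extended by zeros, has an entry of modulus at least $\nu^{-1/2}$ and another entry that is zero or of opposite sign. The squared differences along a path joining these two nodes sum to at least $1/\nu^2$.

### 6.1. Penalty subproblems

**Proposition 6.1:** *Let $H=H_0+tB^TB$, where $t>0$ and $H_0$ has spectrum in a known interval $[\mu_0,L_0]$ with $\mu_0>0$. Put $\kappa=(L_0+t\|B\|^2)/\mu_0$. Then the projected gradient can be reduced by a factor $\varepsilon$ in*
$$O\Big(\omega\sqrt{L_0/\mu_0}\;\log^6(2\kappa)\,\log(2\kappa/\varepsilon)\Big)$$
*iterations.*

**Proof:** By Weyl's inequalities,
$$\Sigma\subseteq[\mu_0,L_0]\cup[t\sigma^2,\ L_0+t\|B\|^2].$$
If $t\sigma^2>L_0$, apply Theorem 4.1 with these two intervals, whose ratios are $L_0/\mu_0$ and at most $1+\omega^2$. Otherwise use a single interval, whose ratio is at most $(1+\omega^2)L_0/\mu_0$. q.e.d.

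The penalty parameter enters only through logarithms. When $B$ has a nontrivial null space, the accelerated gradient bound grows like $\sqrt t$.

### 6.2. The obstacle problem

Let $H_0$ be the five point matrix on an $M\times M$ grid, as in [7]. Add stiffness $t$ to the edges inside any number of separate inclusions, each connected and with at most $\nu$ nodes. Then $B$ is the difference operator on these edges, and $\omega\le\sqrt8\,\nu$. Proposition 6.1 gives $O(\nu M)$ iterations up to logarithmic factors, for arbitrary upper and lower obstacles.

### 6.3. Linear programs and network flow problems

**Proposition 6.2:** *Consider minimizing a separable convex function $f$ subject to $Bx=w$ and $l\le x\le u$. Assume that the problem is feasible, that the box has finite diameter $D>0$, and that $f$ is continuous on the box and varies there by at most a known $V>0$. Let $f^*$ be the optimal value and $0<\varepsilon<1$. Then a point of the box with*
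$$f(x)\le f^*+\varepsilon V,\qquad\|Bx-w\|\le\varepsilon\|B\|D$$
*can be found with $O\big(\omega\log^4(2\omega/\varepsilon)\big)$ projections and products with $B$ and $B^T$.*

**Proof:** Let $\psi$ be $f$ plus the indicator function of the box, and let
$$\Phi(x)=\psi(x)+\tfrac t2\|Bx-w\|^2,\qquad t=\frac{4V}{(\varepsilon\|B\|D)^2}.$$
Apply Theorem 4.2 from a point of the box, with the single interval $[t\sigma^2,t\|B\|^2]$ and accuracy $\varepsilon^3/4$. Since $\min\Phi\le f^*$, the result satisfies $\Phi(x)\le f^*+\varepsilon V$. This gives the first inequality. It also gives $\frac t2\|Bx-w\|^2\le2V$, which is the second. q.e.d.

For the node-arc incidence matrix of a network with $\nu$ nodes and maximum degree $\delta$ we have $\omega\le\nu\sqrt{2\delta}$. The iteration count is then independent of the costs, supplies and capacities.

**Remark 6.1:** Let $H$ be the Laplacian of a path with $n$ nodes, $c=(-1,0,\dots,0)^T$, and take the box $[0,1]^n$. At the solution every variable is at its upper bound, so nothing remains to be computed once the active set is known.

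Starting from zero, a method built from products, projections and linear combinations reaches at most one new coordinate per product. As long as $x_n=0$, its objective error is at least $1/(2n)$. It therefore needs $n-1$ products to do better. Theorem 4.2 gives $O(n\log^4(n/\varepsilon))$. Here the full face spectrum predicts the cost up to logarithms, while the optimal face does not.

## Conclusions

A spectral gap shared by all faces of a box constrained quadratic program can be crossed at polylogarithmic cost, without identifying the active set. With a fixed number of known eigenvalue clusters, the constrained problem therefore obeys the conjugate gradient bound for its faces up to polylogarithmic factors. For any positive definite Hessian it obeys a fixed power of the bound $k(H)$. This gives a rigorous counterpart, with all faces in place of the optimal one, to the observation in [7].

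The comparison is with a polynomial bound common to all faces, so it does not capture the additional speed that conjugate gradients gain from isolated eigenvalues or extremely narrow clusters. Our constants are large, we have not studied rounding errors, and we report no computations. We do not know whether the factor $\ell_j^4$ for each gap can be lowered to the factor $\ell_j$ that Lemma 5.1 shows to be necessary for polynomial methods.
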